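# Clustering Uncertain Data: Reaching and Breaking the Factor Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the location of each data item is known only as a probability distribution, a natural clustering objective is the expected largest distance from an item to its center. We study this probabilistic $k$-center problem for independent items in a general metric. Guha and Munagala gave the first constant-factor approximations that use only $k$ centers. The best polynomial-time ratios we know of are $30+\epsilon$ for the unassigned version and $5$ for the assigned version.

We give a randomized polynomial-time $2.997$-approximation for both versions. If the centers must come from a prescribed candidate set, we obtain $3+\epsilon$, and there the constant $3$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a rounding procedure whose potential function is itself an expected maximum, so that no constant factor is lost in passing from a maximum to a sum.

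## 1. INTRODUCTION

Sensors, record linkage and automatic extraction produce data that is best described by distributions. To cluster such data, we must choose centers before we know where the items lie. Cormode and McGregor [9] formulated the $k$-center problem in this setting. In its *assigned* version, each item is tied to a center in advance. In its *unassigned* version, an item uses the center nearest to its realized location.

Guha and Munagala [11] approximated both versions within a constant by reducing them to $k$-median with truncated distances. Their analysis gives the ratio $45+\epsilon$. It loses one constant in replacing the expected maximum by a sum, and another in solving the truncated problem. For deterministic items, the optimal ratio is $2$ when centers can be placed anywhere, and $3$ when they must come from a candidate set [13]. We ask how much of this gap is due to uncertainty.

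**Our Results.** With a candidate set, uncertainty does not change the approximation threshold.

**THEOREM 1.1.** *For every fixed $\epsilon>0$, both versions of probabilistic $k$-center have a randomized polynomial-time $(3+\epsilon)$-approximation, even if the centers must come from a given candidate set.*

Deterministic items give the $k$-supplier problem, which is NP-hard to approximate within any constant below $3$ [13]. So Theorem 1.1 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the model of [11] every point may be a center, and there we go below $3$.

**THEOREM 1.2.** *If every point of the metric may be a center, both versions have a randomized polynomial-time $2.997$-approximation.*

Both algorithms always open at most $k$ centers, meet their ratio with high probability, and allow items to be absent. The exponent in the running time is a large polynomial in $1/\epsilon$, which we have not tried to reduce.

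The proofs have three parts. First, we round a fractional solution with a constant number of extra centers. The objective is not linear, so we replace every influential rounding step by a smaller step performed more often. Second, we remove the extra centers by sampling points close to the important optimal centers. Third, we show that the resulting ratio is below $3$ unless the optimal radius is concentrated, and in that case a simpler algorithm does better.

**Previous Results.** For the unassigned version, Deng [10] observed that an algorithm of Chakrabarty and Swamy [7] improves the ratio of [11] to $30+\epsilon$. For the assigned version, Alipour and Jafari [2] obtained $10$ and Alipour [1] obtained $6$. The latter bound becomes $5$ when the best center for a single item can be computed exactly, as it can in a finite metric. The ratio $4$ in [1] takes time exponential in $k$. Huang and Li [14] gave an approximation scheme for the unassigned Euclidean problem with fixed $k$ and dimension.

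Our rounding builds on the iterative randomized rounding of Byrka, Guo, Hu, Li, Wan and Wang [5] for sums of $p$-th powers of distances. From them we take the unit-mass neighborhoods, the analysis by pairs of candidates, the bounded time horizon, and the ideas of favoring and splitting steps that remove much mass. What we add is control of the expected maximum, an exponential supermartingale for the number of centers, and a finishing step suited to this objective. That step uses greedy selection by fractional mass [6, 12] and dependent rounding [17].

The removal of extra centers is inspired by Li and Svensson [16], by the treatment of stable instances in [4, 8], and by adaptive sampling [3].

## 2. PROBLEM STATEMENTS

The input consists of a finite metric $(\mathcal P,d)$, a set $F\subseteq\mathcal P$ of *candidates*, an integer $k\ge1$, and a set of independent *nodes*. Node $i$ has a distribution $\mathcal D_i$ on $\mathcal P$ of total mass at most one, and is absent with the remaining probability. The model of [11] is $F=\mathcal P$.

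We treat the two versions together by splitting each node into *demands*. A demand $j$ is a measure $\mu_j$ on $\mathcal P$ of total mass $w_j>0$, and the demands of node $i$ sum to $\mathcal D_i$.

**Unassigned Version:** Node $i$ has one demand for each point in the support of $\mathcal D_i$.

**Assigned Version:** Node $i$ has the single demand $\mathcal D_i$.

In a realization, each node produces at most one pair $(j,p)$, with probability $\mu_j(p)$. A solution is a set $S\subseteq F$ of centers together with a map $\pi$ from demands to $S$. Its cost is the expected maximum of $d(p,\pi(j))$ over the realized pairs. Let $OPT$ be the least cost with $|S|\le k$.

Fix an optimal solution. Let $X_i$ be the distance of node $i$ in it (zero if the node is absent), and put
$$X=\max_iX_i,\qquad \Phi(t)=\Pr[X\le t],\qquad \Gamma=\int_0^\infty\big(\sqrt{\Phi(t)}-\Phi(t)\big)\,dt .$$
Our benchmark is
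$$\Lambda=3\,OPT-2\Gamma\ \text{ if }F=\mathcal P,\qquad \Lambda=3\,OPT\ \text{ otherwise.}$$

By independence, the cost of a solution can be computed exactly. We may therefore *guess* a quantity by trying all its values and keeping the best feasible outcome. The case $OPT=0$ is trivial. Otherwise we guess $OPT$ within a factor of two and scale so that $1/2<OPT\le1$. Throughout, $1/\epsilon$ is a sufficiently large integer, and $O(\cdot)$ hides absolute constants.

## 3. A TRUNCATED RELAXATION

### 3.1 Truncated Length Function

We need a standard estimate, of the kind used in [11, 15].

**LEMMA 3.1.** *Let $Y_i\ge0$ be independent, $Y=\max_iY_i$, and $\phi=\Pr[Y\le t]>0$. Then $\sum_i\Pr[Y_i>t]\le(1-\phi)/\phi$ and $\sum_i\mathbf E[Y_i;Y_i>t]\le\mathbf E[Y]/\phi$.*

PROOF. The events "only $Y_i$ exceeds $t$" are disjoint. Given $Y_i$, all the other variables are at most $t$ with probability at least $\phi$. □

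**DEFINITION 1.** *Let $T$ be the least positive multiple of $\epsilon$ with $\Phi(T)\ge\epsilon^2$. Put $\langle r\rangle=r$ if $r>3T$, and $\langle r\rangle=0$ otherwise. For a demand $j$ and a candidate $u$, let*
$$a_{ju}=\int\langle3d(p,u)\rangle\,d\mu_j(p),\qquad b_{ju}=\int\langle d(p,u)\rangle\,d\mu_j(p).$$

Note that $b_{ju}\le a_{ju}$. Markov's inequality gives $\epsilon\le T\le2$, and we guess $T$.

### 3.2 Fractional Solutions

**DEFINITION 2.** *A* state *$s=(x,z)$ has nonnegative* tentative *weights $x_{ju}$ and* firm *weights $z_{ju}$, summing to at most one for each demand $j$. It is* complete *if all these sums equal one.*

*When node $i$ produces $(j,p)$, select a weight of $j$, using the weights as probabilities. Put $Z_i=d(p,u)$ if $z_{ju}$ is selected, and $Z_i=\xi_i\,d(p,u)$ if $x_{ju}$ is selected, where $\xi_i$ is uniform on $\{1,3\}$. In all other cases $Z_i=0$. All choices are independent. Define*
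$$\Psi(s)=\mathbf E\big[\max(3T,\max_iZ_i)\big].$$

We call $a_{ju}$ and $b_{ju}$ the *sizes* of the coordinates $x_{ju}$ and $z_{ju}$. For a state, or a difference of states, write
$$A(s)=\sum_{j,u}a_{ju}|x_{ju}|,\qquad B(s)=\sum_{j,u}b_{ju}|z_{ju}|,\qquad \|s\|=A(s)+B(s).$$
The tails $f_i(t)=\Pr[Z_i>t]$ are linear in $s$, and
$$\Psi(s)=3T+\int_{3T}^\infty\Big(1-\prod_i(1-f_i(t))\Big)dt.\tag{1}$$

**LEMMA 3.2.** *Let $s$ and $s+\Delta$ be states, and let $\Psi'$ denote the derivative of $\Psi$.*

*(a) $\Psi$ is nondecreasing in every weight. Both $|\Psi(s+\Delta)-\Psi(s)|$ and $|\Psi'(s)\Delta|$ are at most $\|\Delta\|$.*

*(b) $\Psi(s+\Delta)\le\Psi(s)+\Psi'(s)\Delta+\|\Delta\|^2/\epsilon$.*

*(c) For each $j$ there is a convex nondecreasing function $h$ such that, with $H(r)=(h(r)+h(3r))/2$,*
$$\frac{\partial\Psi}{\partial z_{ju}}=\int h(d(p,u))\,d\mu_j,\qquad \frac{\partial\Psi}{\partial x_{ju}}=\int H(d(p,u))\,d\mu_j .$$

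*(d) Moving the firm weight $z_{ju}$ from $u$ to $v$ raises $\Psi$ by at most $z_{ju}\int(d(p,v)-d(p,u))^+d\mu_j$.*

*(e) From a complete state with only firm weights, we can compute a solution of cost at most $\Psi(s)$ whose centers lie in the support of $s$.*

PROOF. Let $\delta(t)$ be the sum over $i$ of the absolute changes in $f_i(t)$. By the definition of the sizes, $\int_{3T}^\infty\delta\le\|\Delta\|$, and $\delta(t)\le\|\Delta\|/(3T)$ for $t\ge3T$. The integrand of (1) is nondecreasing in each $f_i$, and its first and second partial derivatives are at most one in absolute value. This gives (a), and Taylor's theorem gives (b).

For (c), let $j$ belong to node $i$ and take
$$h(r)=\int_{3T}^{\max(r,3T)}\prod_{i'\ne i}(1-f_{i'}(t))\,dt.$$
The integrand is nonnegative and nondecreasing in $t$.

Part (d) holds because the maximum is 1-Lipschitz in each argument. For (e), $\Psi$ is affine in the weights of any one demand, so we can make the demands integral one at a time without raising it. □

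Although $\Psi$ is not convex, it can be minimized approximately.

**LEMMA 3.3.** *Suppose an explicit linear system describes a set of states that contains some $s^*$ with $\Psi(s^*)\le4$. In polynomial time we can find a state $s$ in this set with $\Psi(s)\le\Psi(s^*)+O(\epsilon)$.*

PROOF. Write $\phi_s(t)=\prod_i(1-f_i(t))$, and let $\phi^*$ and $f_i^*$ belong to $s^*$. Fix a convex piecewise linear function $\chi$ with
$$-\ln(1-f)\le\chi(f)\le-(1+\epsilon^2)\ln(1-f)\qquad(0\le f\le1-\epsilon^2).$$
For each multiple $t$ of $\epsilon$ in $[3T,1/\epsilon)$, guess whether $\phi^*(t)\ge\epsilon^2$. If so, guess $\theta_t$, the value of $\sum_i\chi(f_i^*(t))$ rounded up to a multiple of $\epsilon^2$, and impose
$$f_i(t)\le1-\epsilon^2\ \text{ for all }i,\qquad \sum_i\chi(f_i(t))\le\theta_t.$$
The number of guesses depends only on $\epsilon$. Minimize $\int_{1/\epsilon}^\infty\sum_if_i$ subject to these constraints. This is a linear program for which $s^*$ is feasible.

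At a constrained grid point, $\phi_s\ge(\phi^*)^{1+\epsilon^2}e^{-\epsilon^2}\ge\phi^*-2\epsilon^2$. At the other grid points, $\phi_s\ge\phi^*-2\epsilon^2$ is trivial. Both functions are monotone, so $\int_{3T}^{1/\epsilon}(\phi^*-\phi_s)\le3\epsilon$.

For $t\ge1/\epsilon$, Markov's inequality gives $\phi^*(t)\ge1-4\epsilon$. By the union bound and Lemma 3.1,
$$\int_{1/\epsilon}^\infty(1-\phi_s)\le\int_{1/\epsilon}^\infty\sum_if_i^*\le\frac1{1-4\epsilon}\int_{1/\epsilon}^\infty(1-\phi^*).$$
The claim follows from (1). □

**DEFINITION 3.** *Let $R$ be a list of open centers. An $R$-plan is a complete state whose firm weights lie on $R$, together with $y\in[0,1]^F$ such that $x_{ju}\le y_u$ for all $j,u$. We write $y(G)=\sum_{u\in G}y_u$ and $|y|=y(F)$.*

Put $c=\epsilon^{-12}$. The following theorem is proved in Section 5.

**THEOREM 3.4.** *Given an $R$-plan with $\|s\|\le4\epsilon^{-2}$ and $\Psi(s)\le4$, a polynomial-time algorithm finds, with probability at least $\epsilon$, a solution of cost at most $\Psi(s)+O(\epsilon)$ with centers $R\cup N$, where $|N|\le|y|+c$.*

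### 3.3 Bounds in Terms of OPT

Suppose that some optimal centers $o$ are *matched*, each to a *representative* in $F$ within distance $2T$ of $o$. If $F=\mathcal P$, we require distance at most $T$. Let $R$ be the list of representatives, with repetitions, and let $U$ be the set of unmatched optimal centers. Then $|R|+|U|\le k$.

The *reference plan* $s^\circ$ puts the demands of a matched center firmly on its representative. It puts the demands of each $o\in U$ tentatively on $o$. Its vector $y$ is the indicator of $U$.

Let $J_o$ be the set of demands assigned to the optimal center $o$, and let $a_o=\sum_{j\in J_o}a_{jo}$.

**LEMMA 3.5.** *We have $\|s^\circ\|\le\sum_oa_o\le3\epsilon^{-2}$ and $\Psi(s^\circ)\le\Lambda+O(\epsilon)$.*

PROOF. The first claim follows from $\langle r+2T\rangle\le\langle3r\rangle$ and Lemma 3.1.

The choice of $T$ gives $\int_0^T\Phi\le\int_0^T\sqrt\Phi\le3\epsilon$. Since $Z_i\le3\max(T,X_i)$, we get $\Psi(s^\circ)\le3\,\mathbf E\max(T,X)\le3\,OPT+9\epsilon$.

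Now let $F=\mathcal P$. A node served by a representative has $Z_i\le2\max(T,X_i)$. As $\mathbf E\xi_i=2$, Jensen's inequality gives
$$\Psi(s^\circ)\le\mathbf E\max(3T,\max_i\xi_iX_i)\le\mathbf E\max(T,X)+2\,\mathbf E\max(T,X'),$$
where $X'$ is the largest $X_i$ with $\xi_i=3$, or zero if there is none. Since $1-f/2\ge\sqrt{1-f}$, we have $\Pr[X'\le t]\ge\sqrt{\Phi(t)}$. Therefore
$$\mathbf E\max(T,X')\le\int_0^\infty(1-\sqrt\Phi)+3\epsilon=OPT-\Gamma+3\epsilon.\qquad\square$$

## 4. PROBABILISTIC k-CENTER ALGORITHM

We now remove the $c$ extra centers of Theorem 3.4. After a sampling step, either $c$ unmatched centers can be closed cheaply, or almost all unmatched centers are so isolated that we can locate them directly.

### 4.1 Sampling Representatives

Let $\eta=\epsilon^{20}$. Guess a nonempty set $Q$ of $O(\epsilon^{-23})$ optimal centers that includes every $o$ with $a_o>\epsilon\eta$, and match these centers to themselves. As $Q$ grows, maintain
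$$\rho_j=\min_{q\in Q}\mu_j\{p:d(p,q)>2T\},\qquad \rho_o=\sum_{j\in J_o}\rho_j.$$

A *draw* picks a demand $j$ with probability proportional to $\rho_j$, and then a point $q$ from $\mu_j/w_j$. It adds $q$ to $Q$, and adds the candidate nearest to $q$ to $R$. The draw is *good* if the optimal center $o$ of $j$ is unmatched and $d(q,o)\le T$. In that case the new member of $R$ is within $T$ of $q$, and equals $q$ if $F=\mathcal P$. It becomes the representative of $o$.

**LEMMA 4.1.** *Let $K=2\epsilon^{-22}$. With probability at least $(k+1)^{-K}$, there is an initial sequence of at most $k$ draws, all good, after which $\rho_o\le\eta$ for every $o\in U$.*

PROOF. For $j\in J_o$ let $e_j=\mu_j\{p:d(p,o)>T\}$. Lemma 3.1 gives $\sum_je_j\le\epsilon^{-2}$. For $o\in U$ we have $\sum_{j\in J_o}e_j\le a_o/(3T)\le\eta/3$.

Give the outcome $(j,q)$ the mass $\rho_j\mu_j(q)/w_j$. The bad outcomes of $j$ have mass at most $e_j$. Indeed, if its center is matched then $\rho_j\le e_j$, and otherwise the bad mass is $\rho_je_j/w_j$. So the total bad mass is at most $\epsilon^{-2}$.

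Call $o\in U$ *heavy* if $\rho_o>\eta$. The good outcomes of a heavy center have mass at least $\eta/2$. Suppose $n\ge1$ centers are heavy. Given that a draw is bad or matches a heavy center, it does the latter with probability at least $n/(n+K)$. Other good draws shrink $U$ and create no heavy center. By induction on $|U|$, all heavy centers disappear before the first bad draw with probability at least
$$\prod_{r=1}^n\frac r{r+K}=\binom{n+K}K^{-1}\ge(k+1)^{-K}.\qquad\square$$

From now on assume this event, and guess the number of draws. Call $j$ *far* if $\rho_j>w_j/2$. For $o\in U$, let $W_o$ be the total mass of the far demands in $J_o$, so that $W_o\le2\eta$. Let $L_o$ be the distance from $o$ to the nearest other member of the list formed by $R$ and $U$. Call $o$ *cheap* if $W_oL_o\le\epsilon/c$.

### 4.2 Many Cheap Centers

**LEMMA 4.2.** *If at least $3c$ centers are cheap, there is an $R$-plan with $|y|\le k-|R|-c$, $\|s\|\le4\epsilon^{-2}$ and $\Psi(s)\le\Lambda+O(\epsilon)$.*

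PROOF. Point each cheap center to its nearest other member of the list. A graph of out-degree one is 3-colorable, so there are $c$ cheap centers none of which points to another of them. Close these centers in the reference plan. We reassign each demand $j\in J_o$ of a closed center $o$, using
$$\int_Ed(p,o)\,d\mu_j\le T\mu_j(E)+a_{jo}/3\qquad(E\subseteq\mathcal P).\tag{2}$$

If $j$ is far, move it to the member that $o$ points to: firmly if that member is in $R$, and tentatively otherwise. By (2), its new size is at most $a_{jo}+3w_j(T+L_o)$.

Otherwise, let $q\in Q$ attain $\rho_j$, and put $j$ firmly on the member $v$ of $R$ that was added with $q$. The set $E=\{p:d(p,q)>2T\}$ has $\mu_j(E)=\rho_j\le\mu_j(E^c)$, and $d(p,v)\le3T$ on $E^c$. Averaging the triangle inequality over $E^c$ gives
$$d(o,v)\le4T+\frac{a_{jo}}{3\mu_j(E^c)}.$$
Hence $b_{jv}\le\int_E(d(p,o)+d(o,v))\,d\mu_j\le5T\rho_j+a_{jo}$.

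The new sizes for one closed center sum to at most $a_o+11T\eta+3\epsilon/c=O(\epsilon/c)$. Lemmas 3.2(a) and 3.5 finish the proof. □

### 4.3 Few Cheap Centers

Suppose fewer than $3c$ centers are cheap. Guess them and match them to themselves. This changes no $L_o$, and we keep $Q$ and the values $W_o$ as they were. Every remaining $o\in U$ satisfies
$$W_oL_o>\epsilon^{13},\qquad L_o>\epsilon^{-7}/2,\qquad a_o\le\epsilon^{21}.\tag{3}$$

Guess $|U|$. Apply Lemma 3.3 to the $R$-plans with $|y|\le|U|$ and $\|s\|\le4\epsilon^{-2}$, and then apply Theorem 3.4. With probability at least $\epsilon$, we obtain a solution of cost at most $4$ with centers $R\cup N$, where $|N|\le|U|+c$. We use it only to locate $U$. An *anchor* of $o\in U$ is a point of $N$ within distance $\epsilon^6L_o$ of $o$.

**LEMMA 4.3.** *At most $32\epsilon^{-19}$ members of $U$ have no anchor.*

PROOF. Let $o$ have no anchor, and put $r=\epsilon^6L_o/2>8$. By (3), the demands in $J_o$ have mass at most $a_o/(3r)\le W_o/2$ at distance more than $r$ from $o$. So they have mass at least $W_o/2$ within distance $r$ of $o$. This mass is farther than $r$ from $R\cup N$.

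Let $Y_i$ be the distances in the solution just computed. Then $J_o$ contributes at least $W_or/2>\epsilon^{19}/4$ to $\sum_i\mathbf E[Y_i;Y_i>8]$. By Markov's inequality and Lemma 3.1, this sum is at most $8$. □

Guess the centers without an anchor, and match them to themselves. Distinct centers cannot share an anchor. So by guessing $O(\epsilon^{-19})$ points of $N$ to discard, we keep exactly one anchor $n_o$ for each remaining $o\in U$.

**LEMMA 4.4.** *Given $R$ and these anchors, we can compute a solution with at most $k$ centers and expected cost at most $\Lambda+O(\epsilon)$.*

PROOF. Let $\ell_o$ be the distance from $n_o$ to the nearest other anchor or member of $R$. Then $|\ell_o-L_o|\le2\epsilon^6L_o$. The set $F_o$ of candidates within $2\epsilon^6\ell_o$ of $n_o$ contains $o$. Say that $j$ is *inside* $o$ if
$$\mu_j\{p:d(p,n_o)>\ell_o/4\}\le\epsilon^3w_j.$$
The balls of radius $\ell_o/4$ around the anchors are disjoint, so a demand is inside at most one center. Call the other demands *free*. All of this can be computed from $R$ and the anchors.

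Consider the complete states with only firm weights that satisfy these linear conditions:

- All demands inside $o$ use one common probability vector $y^o$ on $F_o$.
- Free demands use only $R$ and the anchors.
- $\|s\|\le6\epsilon^{-2}$.

We construct such a state with $\Psi\le\Lambda+O(\epsilon)$. Start from $s^\circ$ and make all weights firm, which raises neither $\Psi$ nor the norm. Then make two kinds of changes.

First, if $j$ is inside $o$ but is assigned to $v\ne o$, move it to $o$. Put $D=d(o,v)\ge L_o$. Points within $\ell_o/4$ of $n_o$ are within $D/3$ of $o$, and so at least $2D/3$ from $v$. Thus $b_{jv}\ge w_jD/2$. The move increases distances only on mass at most $\epsilon^3w_j$. There it adds at most $D$ to a distance, and at most $2D$ to a truncated distance.

Second, if $j$ is free and is assigned to $o\in U$, move it to $n_o$. Here $b_{jo}\ge\epsilon^3w_j\ell_o/5$. The move adds at most $2\epsilon^6\ell_o$ to a distance, and at most $3\epsilon^6\ell_o$ to a truncated distance.

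In both cases the size of $j$ at most doubles. By Lemma 3.2(d), $\Psi$ grows by at most $10\epsilon^3$ times the old size. The total growth is $O(\epsilon)$, as required.

Define the *load* of $u\in F_o$ as the sum of $b_{ju}$ over the demands $j$ inside $o$. In the state just constructed, at most $6\epsilon^{-6}$ centers $o$ have load above $\epsilon^4$. Guess these centers and fix their vectors $y^o$ at $o$. In every other $F_o$, forbid the candidates with load above $\epsilon^4$. Lemma 3.3 now finds a state that obeys all the conditions and has $\Psi\le\Lambda+O(\epsilon)$.

For each $o$ in turn, draw $u_o$ from $y^o$ and concentrate $y^o$ on it. The change $\Delta$ has mean zero and $\|\Delta\|\le2\epsilon^4$. The values $\mathbf E\|\Delta\|$ sum to at most $12\epsilon^{-2}$. By Lemma 3.2(b), the expected growth of $\Psi$ is at most $24\epsilon$.

Finally, move the weights of free demands from $n_o$ to $u_o$. A free demand has $b_{jn_o}\ge\epsilon^3w_j\ell_o/4$, so by Lemma 3.2(d) this costs at most $8\epsilon^3\cdot6\epsilon^{-2}$. Only $|R|+|U|\le k$ centers remain in use, and Lemma 3.2(e) applies. □

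### 4.4 The Algorithm

> 1. Guess the scale, $T$, and the initial set $Q$.
> 2. Guess the number of draws and perform them (Section 4.1).
> 3. Minimize $\Psi$ over the $R$-plans with $|y|\le k-|R|-c$ and $\|s\|\le4\epsilon^{-2}$ (Lemma 3.3). Round the result (Theorem 3.4).
> 4. Separately, find anchors and apply Lemma 4.4 (Section 4.3).
> 5. Repeat, and **output** the cheapest solution seen that has at most $k$ centers.

**Figure 1: Algorithm for both versions.**

**THEOREM 4.5.** *On inputs of length $n$, the algorithm in Figure 1 runs in time $n^{\mathrm{poly}(1/\epsilon)}$. With high probability it returns a solution of cost at most $\Lambda+O(\epsilon)$.*

PROOF. There are $n^{\mathrm{poly}(1/\epsilon)}$ guesses. With the right guesses, Step 2 succeeds with probability at least $(k+1)^{-K}$.

If at least $3c$ centers are cheap, Step 3 then succeeds with probability at least $\epsilon$, by Lemma 4.2. Otherwise Step 4 finds the anchors with probability at least $\epsilon$. By Markov's inequality, its cost is then within a factor $1+2\epsilon$ of the bound in Lemma 4.4 with probability at least $\epsilon$. So $n^{\mathrm{poly}(1/\epsilon)}$ repetitions suffice. □

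Since $\Lambda\le3\,OPT$ and $OPT>1/2$, Theorem 1.1 follows by rescaling $\epsilon$.

## 5. ROUNDING ALGORITHM

We now prove Theorem 3.4. A random process opens centers until the tentative weights have small total size. A cruder rounding then finishes the job.

### 5.1 Moves

Add a copy $\star$ of an arbitrary candidate, with $y_\star=1$ and $x_{j\star}=0$ at all times. It is not counted in $|y|$. Below, $v$ ranges over the members of $F\cup\{\star\}$ with $y_v>0$.

As in [5], each $u\in F$ collects one unit of $y$-mass in order of distance from $u$. Let $r_u(v)\in[0,1]$ be the fraction of $y_v$ that it takes. Then
$$\sum_vr_u(v)y_v=1,\qquad\text{and}\qquad d(u,v)\le d(u,u')\ \text{ whenever }r_u(v)>0\text{ and }r_u(u')<1.\tag{4}$$

The *move at $v$* opens $v$ and replaces $y_u$ by $(1-r_u(v))y_u$ for every $u\in F$. To describe its effect on a demand $j$, drop the index $j$ and put
$$m=\sum_ux_u,\qquad \beta=1-m,\qquad \kappa_u=\sum_{u'}x_{u'}(1-r_u(u')).$$
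A fraction $x_v/y_v$ of every weight of $j$ becomes firm at $v$. In addition, each tentative weight $x_u$ releases the amount $(1-x_v/y_v)r_u(v)x_u$. This amount is divided in the ratio $\beta:\kappa_u$. The first part is spread in proportion to the old firm weights, and the second part becomes firm at $v$.

The result is again a plan. By (4),
$$\sum_vy_v(1-x_v/y_v)r_u(v)=\beta+\kappa_u,\tag{5}$$
so nothing is released if $\beta+\kappa_u=0$. Let $\Delta_v$ be the change in the state, and let $I_v=\|\Delta_v\|$.

**CLAIM 5.1.** *Let $h$ be convex and nondecreasing, and let $H(r)=(h(r)+h(3r))/2$. For $a,b\ge0$ and $\theta,\theta'\in[0,1]$,*
$$\theta\big(h(2a+b)-H(a)\big)+\theta'\big(h(a+2b)-H(b)\big)\le H(a)-h(a)+H(b)-h(b).$$

PROOF. It suffices to check $\theta,\theta'\in\{0,1\}$. The case $(0,0)$ is monotonicity. The case $(1,1)$ reads $h(2a+b)+h(a+2b)\le h(3a)+h(3b)$, which follows from convexity. By symmetry, it remains to show
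$$h(2a+b)-h(3a)\le\tfrac12\big(h(3b)-h(b)\big).$$
If $3a\ge b$, the left side is at most $\frac13(h(3b)-h(3a))\le\frac13(h(3b)-h(b))$. If $3a<b$, the average slope of $h$ on $[3a,2a+b]$ is at most its average slope on $[b,3b]$, and the first interval is at most half as long as the second. □

**LEMMA 5.2.** *If the move at each $v$ occurs at rate $y_v$, then $A$ has drift at most $-A$, and $B$ has drift at most $3A$. Moreover,*
$$\sum_vy_vI_v\le5\|s\|,\qquad \sum_vy_v\,\Psi'(s)\Delta_v\le0.$$

PROOF. Fix a demand, with contributions $A_j$ and $B_j$ to $A$ and $B$. By (5), its weight flows as follows.

| Type | From | To | Rate |
|---|---|---|---|
| 1 | tentative $u$ | firm $v$ | $x_ux_v$ |
| 2 | firm $q$ | firm $v$ | $z_qx_v$ |
| 3 | tentative $u$ | firm $q$ | $x_uz_q$ |
| 4 | tentative $u$ | firm $v$ with $r_u(v)>0$ | $x_ux_{u'}(1-r_u(u'))$ in total, for each $u'$ |

By (4), the target of a flow of type 4 satisfies
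$$d(p,v)\le2d(p,u)+d(p,u')\quad\text{for every }p.\tag{6}$$
In particular, $b_{jv}\le a_{ju}+a_{ju'}$.

Tentative weight $x_u$ leaves at rate $(m+\beta+\kappa_u)x_u\ge x_u$, which gives the drift of $A$. The four types contribute at most $mA_j$, $\beta A_j-mB_j$, $mB_j$ and $2A_j$ to the drift of $B$, and these sum to $3A_j$.

Counting the sizes of both sources and targets, the four types contribute at most $2mA_j$, $mB_j+\beta A_j$, $\beta A_j+mB_j$ and $3A_j$ to $\sum_vy_vI_v$. These sum to at most $5(A_j+B_j)$.

Let $h_u=\partial\Psi/\partial z_u$ and $H_u=\partial\Psi/\partial x_u$. Types 1–3 contribute exactly $-\sum_ux_u(H_u-h_u)$ to $\sum_vy_v\Psi'(s)\Delta_v$. For type 4, use Lemma 3.2(c) and (6), and pair $(u,u')$ with $(u',u)$. Apply Claim 5.1 with $a=d(p,u)$ and $b=d(p,u')$, and integrate over $p$. This bounds the contribution by
$$\tfrac12\sum_{u,u'}x_ux_{u'}(H_u-h_u+H_{u'}-h_{u'})=m\sum_ux_u(H_u-h_u).$$
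Since $m\le1$ and $H_u\ge h_u$, the total is at most zero. □

### 5.2 The Process

Let $\omega_v=\sum_{u\in F}r_u(v)y_u$ be the mass removed by the move at $v$. By (4),
$$\sum_vy_v(1-\omega_v)=(|y|+1)-|y|=1.\tag{7}$$

> Let $\gamma=\epsilon^5$ and $\tau=6\ln(1/\epsilon)$. Run until time $\tau$, recomputing all quantities after each step.
>
> 1. Put $g_v=1+\gamma$ if $\omega_v>1$, and $g_v=1$ otherwise.
> 2. Put $K_v=1+\frac\gamma4(\omega_v-1)^++I_v/\gamma$.
> 3. At rate $g_vK_vy_v$, take a *step*: open $v$, and change $(s,y)$ by a $1/K_v$ fraction of the move at $v$.

**Figure 2: The rounding process.**

A step takes a convex combination of two plans, so it produces a plan. For a fixed instance the total rate is bounded, so the process is well defined. The factor $K_v$ leaves the drift of $(s,y)$ unchanged. It makes the steps small, at the price of opening more centers.

Let $M_t$ be the number of steps up to time $t$ plus the current value of $|y|$.

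**LEMMA 5.3.** *We have $\mathbf EA(s_\tau)\le4\epsilon^4$, and $\mathbf E\|s_t\|=O(\epsilon^{-2})$ for $t\le\tau$. Also $\mathbf E\Psi(s_\tau)\le\Psi(s_0)+O(\epsilon)$.*

PROOF. No move increases $A$, and $g_v\ge1$. So $A$ still has drift at most $-A$, and $\mathbf EA(s_\tau)\le e^{-\tau}\cdot4\epsilon^{-2}=4\epsilon^4$.

By Lemma 5.2, the drift of $B+3A$ is at most $3\gamma\sum_vy_vI_v\le15\gamma(B+3A)$. Since $15\gamma\tau\le1$, the second claim follows.

We have $I_v/K_v\le\gamma$. By Lemmas 3.2 and 5.2, the drift of $\Psi$ is at most
$$\sum_vg_vy_v\Big(\Psi'(s)\Delta_v+\frac{I_v^2}{\epsilon K_v}\Big)\le\Big(\gamma+\frac{2\gamma}\epsilon\Big)\sum_vy_vI_v\le\frac{15\gamma}\epsilon\|s\|.$$
Its expected integral over $[0,\tau]$ is $O(\epsilon^2\tau)=O(\epsilon)$. □

**LEMMA 5.4.** $\mathbf E(M_\tau-M_0)^+=O(\epsilon^{-10})$.

PROOF. A step at $v$ changes $M$ by $1-\omega_v/K_v$, which has absolute value at most $4/\gamma$. Let $\lambda=\gamma^2/16$ and $\varphi(r)=r+\gamma|r|/4$. Since $e^r-1\le r+r^2$ for $|r|\le1$, the drift of $e^{\lambda M}$ is at most
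$$\lambda e^{\lambda M}\sum_vy_v\,g_v\,\varphi(K_v-\omega_v).$$
We claim that
$$g_v\,\varphi(K_v-\omega_v)\le(1+\gamma/4)(1-\omega_v)+4I_v/\gamma.$$
The function $g_v\varphi$ is 4-Lipschitz, so it suffices to check this with $I_v=0$. For $\omega_v\le1$ it is then an equality. For $\omega_v>1$ it follows from $(1+\gamma)(1-\gamma/4)^2\ge1+\gamma/4$.

By (7) and Lemma 5.2, the sum above is at most $2+20\|s\|/\gamma$. Let $C_t$ be the integral of this bound over $[0,t]$. Then $e^{\lambda(M_t-M_0-C_t)}$ is a supermartingale. Using $r^+\le e^{\lambda r}/\lambda$ and Lemma 5.3,
$$\mathbf E(M_\tau-M_0)^+\le1/\lambda+\mathbf EC_\tau=O(\epsilon^{-10}).\qquad\square$$

### 5.3 Finishing

We can now afford to lose a constant factor on $A$, but not on the firm weights or on the threshold $3T$. The next two lemmas hold for every $T>0$.

**LEMMA 5.5.** *Let $y\ge0$, and let nonempty sets $G\subseteq F$ be listed with numbers $D(G)\ge\max(2T,\operatorname{diam}G)$. We can construct a laminar family, and a member $C(G)$ for each $G$, such that*
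$$C(G)\cap G\ne\emptyset,\qquad y(C(G))\ge y(G),\qquad \operatorname{diam}C(G)\le8D(G).$$
*The sets $C(G)$ with $D(G)=2T$ are themselves listed sets with $D=2T$, and any two of them are equal or disjoint.*

PROOF. Start with the partition of $F$ into singletons. At level $l=0,1,\dots$, let $D_l=2T\cdot4^l$ and consider the sets with $D_l/4<D(G)\le D_l$. Let $\hat G$ be the union of the current parts that meet $G$. Scan the sets $\hat G$ by decreasing $y$-mass, and keep each one that is disjoint from those already kept at this level. The kept sets become parts and join the family.

Every $\hat G$ shares an old part with a kept set of at least its mass. Take that set as $C(G)$. The shared part meets $G$. By induction, the parts at level $l$ have diameter at most $D_l+4D_{l-1}=2D_l$. At level zero $\hat G=G$, which gives the last assertion. □

**LEMMA 5.6** (cf. [17]). *Given a laminar family, $y\in[0,1]^F$ can be rounded to a $0/1$ vector with at most $\lceil|y|\rceil$ ones, by mean-zero steps that each change at most two coordinates. For every member $C$, the value $y(C)$ stays between the floor and the ceiling of its initial value.*

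PROOF. Add $F$ to the family. Take a minimal member that has at least two fractional coordinates. Shift mass between two of them, with mean zero, so that one becomes integral. A member containing exactly one of the two has no other fractional coordinate, by minimality, so its mass stays in the required range. Repeat, and round the last fractional coordinate by itself. □

Say that $C$ is *hit* if it contains a coordinate rounded to one. This has probability $\min(1,y(C))$.

**LEMMA 5.7.** *Given a plan $(s,y)$, put $B'=B(s)+A(s)/\epsilon^3$. We can find a solution with at most $|y|+1+B'/\gamma$ new centers and expected cost at most $\Psi(s)+O(A(s)/\epsilon^3+\epsilon^3B')$.*

PROOF. Let $\beta_j$ be the total firm weight of $j$. Let $\bar b_j=\sum_uz_{ju}b_{ju}/\beta_j$, with $\bar b_j=0$ if $\beta_j=0$. If $\beta_j>0$, spread every $x_{ju}$ with $a_{ju}>\epsilon^3\bar b_j$ proportionally over the firm weights of $j$. This preserves $\bar b_j$, and raises each of $\Psi$ and $B$ by at most $A(s)/\epsilon^3$. From now on $x,z,\beta_j$ refer to the new state $s'$, so $\sum_j\beta_j\bar b_j\le B'$. Demands without tentative weight keep their firm weights throughout.

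*Clusters.* For every other demand $j$, order its tentative support by increasing $a_{ju}$. List each prefix $G$ with $D(G)=\max(2T,\operatorname{diam}G)$, and apply Lemma 5.5. If $\alpha$ is the largest $a_{ju}$ in $G$, we claim that
$$b_{jv}\le12\alpha\quad\text{for all }v\in C(G).\tag{8}$$
Take $u\in G\cap C(G)$. If $D(G)=2T$, then $d(u,v)\le2T$, so $b_{jv}\le a_{ju}$. Otherwise, every point is at distance at least $D(G)/2>T$ from one end of a diametral pair of $G$. This gives $2\alpha\ge\frac32w_jD(G)$, and hence
$$b_{jv}\le\alpha/3+w_jT+8w_jD(G)\le12\alpha.$$

Let $C_j$ be the set $C(G)$ for the whole tentative support of $j$, and let $\delta_j=(1-y(C_j))^+$. Then $\delta_j\le\beta_j$.

Call a member $C$ *large* if $\sum_{j:C_j\subseteq C}\bar b_j>\gamma$. In each minimal large member of mass below one, raise one coordinate until the mass is one. The amount added is at most $\delta_j$ whenever $C_j\subseteq C$. These members are disjoint, so the total added is at most $\sum_j\bar b_j\delta_j/\gamma\le B'/\gamma$. Now apply Lemma 5.6, and open the candidates rounded to one.

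*Demands whose set $C_j$ is not hit.* These use their firm weights, scaled to sum to one. To bound the cost, follow an auxiliary state during the rounding. In it, $j$ has no tentative weight and has firm weights $z_{ju}\delta_j/\beta_j$ (zero if $\beta_j=0$), where $\delta_j$ is computed from the current $y$. Initially its $\Psi$-value is at most $\Psi(s')$.

Each $\delta_j$ is a martingale in $[0,1]$, and it is identically zero if $C_j$ is large. The members that contain a given coordinate and are not large form a chain. So the demands affected by one step have $\sum\bar b_j\le2\gamma$. By Cauchy–Schwarz, the change $\Delta$ in the auxiliary state satisfies
$$\|\Delta\|^2\le2\gamma\sum_j\bar b_j(\text{change in }\delta_j)^2.$$
The expected squared changes in $\delta_j$ sum to its final variance, which is at most $\beta_j$. By Lemma 3.2(b), the final auxiliary state has expected $\Psi$-value at most $\Psi(s')+2\gamma B'/\epsilon$.

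*Demands whose set $C_j$ is hit.* Take the first prefix $G$ for which $C(G)$ is hit, and put $j$ firmly on an opened candidate in $C(G)$. Every $C(G)$ is hit with probability at least $\sum_{u\in G}x_{ju}$. So the value $\alpha$ of the chosen prefix, taken as zero if $C_j$ is not hit, has expectation at most
$$\sum_ux_{ju}a_{ju}+\beta_j\max_{u:x_{ju}>0}a_{ju}\le\sum_ux_{ju}a_{ju}+\epsilon^3\beta_j\bar b_j.$$
By (8) and Lemma 3.2(a), adding these weights to the auxiliary state raises $\Psi$ by at most $12(A(s)+\epsilon^3B')$ in expectation. The state is now complete and has only firm weights, so Lemma 3.2(e) applies. □

PROOF OF THEOREM 3.4. Run the process in Figure 2, and then apply Lemma 5.7. By Lemma 5.3, the expected cost is at most $\Psi(s_0)+O(\epsilon)$. By Markov's inequality, the cost is within a factor $1+3\epsilon$ of this bound with probability at least $2\epsilon$.

Count one new center for every step of the process. By Lemmas 5.3, 5.4 and 5.7, the positive part of the excess of new centers over the initial $|y|$ has expectation $O(\epsilon^{-10})$. It exceeds $c$ with probability at most $\epsilon$. So both conclusions hold with probability at least $\epsilon$.

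For the running time, abort once the number of steps exceeds the initial value of $|y|+c$. Such a run has already been counted as a failure. To keep numbers short, after each step round $x,z$ down and $y$ up to polynomially many bits, and put the missing weight firmly on the center just opened. Sample the waiting times and choices to the same precision. The drift bounds hold at every plan, so this affects the estimates by exponentially small amounts. □

## 6. UNRESTRICTED CENTERS

Let $F=\mathcal P$. Theorem 4.5 beats the factor $3$ unless $\Gamma$ is small, and a small $\Gamma$ means that $X$ is concentrated. In that case we open the middles of balls, as for deterministic $k$-center with outliers [6]. In this section $T$ is a new threshold.

**LEMMA 6.1.** *If $F=\mathcal P$, then for any $T>0$ we can find a solution with at most $k$ centers and expected cost at most $2T+25\sum_i\mathbf E[X_i;X_i>T]$.*

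PROOF. Write $[r]=r$ if $r>T$, and $[r]=0$ otherwise. Minimize
$$\sum_jE_j,\qquad E_j=\sum_ux_{ju}\int[d(p,u)]\,d\mu_j,$$
subject to $\sum_ux_{ju}=1$, $0\le x_{ju}\le y_u\le1$ and $|y|\le k$. The optimum is at most $\sum_i\mathbf E[X_i;X_i>T]$.

By averaging, each demand $j$ has a point $p_j$ with $w_j\sum_ux_{ju}[d(p_j,u)]\le E_j$. Order the support of $x_j$ by the keys
$$\alpha_{ju}=\int[d(p,u)]\,d\mu_j+4w_j[d(p_j,u)],$$
which satisfy $\sum_ux_{ju}\alpha_{ju}\le5E_j$. List every prefix $G$ with $D(G)=2r$, where $r=\max(T,\max_{u\in G}d(p_j,u))$. Apply Lemmas 5.5 and 5.6.

The sets $C(G)$ with $D(G)=2T$ are equal or disjoint, and each lies in a ball of radius $T$. Move every selected candidate in such a set to the middle of its ball. No candidate moves by more than $T$.

Assign $j$ to the center $v$ that came from $C(G)$, for the first prefix $G$ whose set is hit. Such a prefix exists because the whole support has mass at least one. As in Lemma 5.7, its largest key $\alpha$ has expectation at most $5E_j$.

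Take $u\in G\cap C(G)$. If $r=T$, then $d(u,v)\le T$. Otherwise $d(u,v)\le16r+T$ and $4w_jr\le\alpha$. In both cases,
$$\int(d(p,v)-2T)^+d\mu_j\le\int[d(p,u)]\,d\mu_j+4\alpha\le5\alpha.$$
The cost is at most $2T$ plus the sum of these integrals over all demands. □

PROOF OF THEOREM 1.2. Guess the least positive multiple $T$ of $\epsilon$ with $\Phi(T)\ge0.99^2$. Markov's inequality gives $T\le52$. Split $\Gamma=\Gamma_1+\Gamma_2$ into its integrals below and above $T$.

For $t<T-\epsilon$ we have $\Phi\le99(\sqrt\Phi-\Phi)$. Therefore
$$T\le OPT+99\,\Gamma_1+\epsilon.$$
For $t\ge T$, Lemma 3.1 gives
$$\sum_i\Pr[X_i>t]\le\frac{1-\Phi}\Phi\le\min\big\{0.0204,\ 2.1(\sqrt\Phi-\Phi)\big\}.$$
Hence $\sum_i\mathbf E[X_i;X_i>T]\le0.0204\,T+2.1\,\Gamma_2$. The expected cost in Lemma 6.1 is then at most
$$2.51\,T+53\,\Gamma_2\le2.51\,OPT+249\,\Gamma+3\epsilon.$$
Repetition achieves this bound up to a factor $1+\epsilon$ with high probability.

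Return the better of this solution and the one from Theorem 4.5. If $\Gamma\le0.0019\,OPT$, the former costs at most $2.984\,OPT+O(\epsilon)$. Otherwise the latter costs at most $2.9962\,OPT+O(\epsilon)$. A small enough constant $\epsilon$ gives the ratio $2.997$. □

## 7. CONCLUSIONS

With a candidate set, both versions of probabilistic $k$-center have approximation threshold $3$, the same as the deterministic problem, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unrestricted centers, the threshold lies between $2$ and $2.997$. We have not determined it, and the constants in Section 6 were chosen to keep the proof short.

The main open question is whether uncertainty makes the unrestricted problem strictly harder than deterministic $k$-center. It would also be useful to reach our ratios deterministically, or with a practical running time.
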